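# The Regret Bound of IO-Adam: A Short Proof from a Midpoint Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

IO-Adam (Chen et al., 2026) is a memory-efficient optimizer whose second moment estimate is built from layer inputs and output gradients. Its main theoretical guarantee is an $O(\sqrt T)$ regret bound. The published proof, like the standard proofs for AMSGrad, depends on a lemma comparing the entire histories of the two moment estimates. We replace this argument with one identity at the midpoint of each update and one telescoping sum. The resulting bound is at most the published one and needs no relation between $\beta_1$ and $\beta_2$. The published statement omits three conditions that its proof uses. We assume the same three, and show that the statement is false if any one is dropped.

## 1. Introduction

Adaptive optimizers such as Adam (Kingma & Ba, 2015) are commonly analyzed through their regret on a sequence of convex costs. For online gradient descent, this analysis takes a few lines (Zinkevich, 2003). For Adam-type methods, expanding the squared distance to the comparator produces the term $m_t^2/\sqrt{v_t}$, whose numerator and denominator average the past at different rates. The usual remedy is to unroll both averages and compare their weights. For IO-Adam, this is Lemma A.3 of Chen et al. (2026), and it is the source of their condition $\beta_1<\beta_2$.

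This term can be avoided. If the linearized cost is evaluated at the midpoint of the update, the remainder involves $g_tm_t/\sqrt{v_t}$ instead. The second moment then only has to dominate the *current* gradient, and the momentum only has to be bounded. **Our results are as follows:**

- We give a short, self-contained proof of the regret bound of IO-Adam, covering both bias corrections, every buffer size, and all $\beta_1,\beta_2\in[0,1)$.
- We recover the explicit inequality of Chen et al. (2026, Theorem A.4), constants included, under the conditions used in their proof.
- We show by counterexamples that none of the three conditions missing from their statement can be removed.

## 2. Related Works

**Regret of Adam-Type Methods.** Reddi et al. (2018) showed that Adam can have linear regret, and introduced AMSGrad to make the second moment monotone. Heilman & Mohanty (2026) extended the negative result for projected Adam to all $\beta_1,\beta_2$. Phuong & Phong (2019) repaired the treatment of a varying $\beta_1$ in the AMSGrad proof. The simplest complete $O(\sqrt T)$ analysis of AMSGrad that we know is by Alacaoglu et al. (2020). It also covers projections and constant momentum, but it still unrolls both moments and needs $\beta_1<\sqrt{\beta_2}$.

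**Momentum as a Gradient Error.** It is classical that summable gradient errors preserve convergence rates (see Schmidt et al., 2011). The argument closest to ours is that of Wang et al. (2021, Theorem 1) for an optimistic variant of AMSGrad. They already separate the difference between gradient and momentum, pairing it with the next auxiliary iterate and leaving it as a data-dependent sum. We share that idea, and our telescoping is the standard one of Zinkevich (2003) and Duchi et al. (2011). What changes is the use of the midpoint, which reduces the one-step analysis to a difference of two squares. Table 1 lists the tools in each proof.

*Table 1.* Tools used beyond convexity and telescoping.

| Proof | One-step analysis | Lemma on $\sum_t m_t^2/\sqrt{tv_t}$ |
|---|---|---|
| Chen et al. (2026) | Expanded square, Young's inequality | Unrolling, Cauchy–Schwarz |
| Reddi et al. (2018) | Expanded square, Young's inequality | Unrolling, Cauchy–Schwarz, double sum |
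| Alacaoglu et al. (2020) | Momentum decomposition, expanded square | Unrolling, generalized Hölder inequality |
| Wang et al. (2021) | Four-term split, Bregman inequality, Young's inequality | None |
| This paper | Scalar midpoint identity | None |

## 3. Bounding Regret at the Midpoint of the Update

### 3.1. Preliminaries

Consider a linear layer with weight $W\in\mathbb R^{n\times k}$. At step $t$, let $X_t\in\mathbb R^{k\times B}$ be its batch of inputs and $E_t\in\mathbb R^{n\times B}$ its output gradient. The weight gradient is $E_tX_t^\top$. IO-Adam keeps two buffers with $b$ columns, initially zero:

$$
\begin{aligned}
C_t&=\beta_2C_{t-1}+(1-\beta_2)\,X_t^2\,\mathbf 1\,e_{(t\bmod b)}^\top,\\
P_t&=\beta_2P_{t-1}+(1-\beta_2)\,E_t^2\,\mathbf 1\,e_{(t\bmod b)}^\top,\qquad V_t=P_tC_t^\top .
\end{aligned}\tag{1}
$$

Squares are entrywise, $\mathbf 1\in\mathbb R^B$ is the all-ones vector, and $e_0,\dots,e_{b-1}$ is the standard basis of $\mathbb R^b$.

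Flatten the weights, gradients and matrices $V_t$ of all layers into $\theta_t,g_t,v_t\in\mathbb R^d$, so that $g_t=\nabla f_t(\theta_t)$ for the cost $f_t$. Fix $\alpha>0$, $\epsilon\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1)$. With $m_0=0$ and the schedules of Chen et al. (2026, Theorem A.4), the update is

$$
\begin{gathered}
\beta_{1,t}=\beta_1\lambda^{t-1},\qquad m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad \hat v_t=\frac{v_t}{(1-\beta_2^t)^2},\\
\theta_{t+1}=\theta_t-\frac{\alpha}{\sqrt t}\cdot\frac{m_t}{(1-\beta_1^t)(\sqrt{\hat v_t}+\epsilon)}.
\end{gathered}\tag{2}
$$

Their analysis takes $\epsilon=0$, in which case we read $0/0$ as $0$. The regret is $R(T)=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$, where $\theta^*$ minimizes $\sum_{t=1}^Tf_t$.

### 3.2. The Conditions of the Regret Bound

Besides convexity and bounded gradients, the proof of Chen et al. uses three conditions for $1\le t\le T$.

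- **(A1)** Each coordinate of $t\hat v_t$ is nondecreasing. They invoke monotonicity in their Sec. 3.4.2 and before their Eq. 36.
- **(A2)** Each coordinate of $\sqrt{\hat v_t}+\epsilon$ is at most $H$. They use $H=2G_\infty$ in their Eq. 37. They attribute this to the gradient bound, but Sec. 4 shows that it does not follow.
- **(A3)** $\|\theta_t-\theta^*\|_\infty\le\Delta$. Their Eq. 36 applies the diameter bounds $D$ and $D_\infty$ to $\theta^*$ as well as to the iterates.

**Remark.** These conditions can be enforced. If the rows of $X_t$ and $E_t$ have Euclidean norms at most $L_X$ and $L_E$, then the row sums of $C_t$ and $P_t$ are at most $(1-\beta_2^t)L_X^2$ and $(1-\beta_2^t)L_E^2$. Hence (A2) holds with $H=L_XL_E+\epsilon$. Replacing $\hat v_t$ by its running maximum preserves this, ensures (A1), and leaves our proof unchanged. Condition (A3) holds when the iterates and comparators lie in a fixed bounded set.

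### 3.3. Convergence Analysis

**Proposition 3.1.** *[Regret Bound] Let the costs $f_t$ be convex and differentiable, with $\|g_t\|_\infty\le G_\infty$. If (A1)–(A3) hold with $H$ and $\Delta$ independent of $T$, then IO-Adam satisfies*

$$\frac{R(T)}{T}=O\!\left(\frac1{\sqrt T}\right).$$

Appendix A gives the whole proof, with explicit constants, and then derives the published inequality. Appendix B, which that proof does not need, treats constant momentum and an alternative to (A1).

## 4. Counterexamples

We show that, even with bounded gradients and bounded iterates, no two of (A1)–(A3) suffice.

### 4.1. A Layer with One Weight

Take a scalar weight and the input batch $X_t=(1,0)$. Let $\rho$ be the Huber function, equal to $y^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. Give the outputs $(y_1,y_2)$ the loss $w_t\rho(y_1-a_t)+z_ty_2$, where $0<w_t\le1$. Then $f_t(\theta)=w_t\rho(\theta-a_t)$ is convex, $|f_t'|\le1$, and $E_t=(g_t,z_t)$.

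Set $b=1$, $\beta_1=\epsilon=0$, $\beta_2=1/4$, $\alpha=1/6$ and $\theta_1=0$. By Eq. 1, a prescribed sequence $\sqrt{\hat v_t}=s_t$ is obtained when

$$g_t^2+z_t^2=s_t^2+\tfrac13(1-4^{1-t})(s_t^2-s_{t-1}^2),\qquad s_0:=s_1 .$$

The right side is at least $1$ if $s_t\ge1$ is nondecreasing, or if $s_t\in\{3/2,2\}$ for all $t$. In both cases we can solve for $z_t$ successively, and the update becomes

$$\theta_{t+1}=\theta_t-\frac{g_t}{6s_t\sqrt t}.$$

### 4.2. Removing Each Condition

**Without (A1).** We use the periodic reweighting mechanism of Reddi et al. (2018). Let $w_t=1$, with $(a_t,s_t)=(1,3/2)$ for odd $t$ and $(0,2)$ for even $t$. All iterates and minimizers lie in $[0,1]$, so (A2) and (A3) hold. For $u_t=\theta_t-4/7$ and odd $t$,

$$u_{t+2}=(1-q_t)u_t+O(1/t),\qquad q_t=\frac{7}{36\sqrt t}.$$

For any $\eta>0$ and all large odd $t$, this gives $|u_{t+2}|-\eta\le(1-q_t)(|u_t|-\eta)$. Since $\sum_{t\text{ odd}}q_t=\infty$ and $u_{t+1}-u_t\to0$, we get $\theta_t\to4/7$. The average cost tends to $25/196$, while the point $1/2$ costs $1/8$ per step. Thus $\liminf R(T)/T\ge1/392$.

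**Without (A2).** Let $w_t=a_t=1$ and $s_t=t$. The total movement is at most $\frac16\sum_t t^{-3/2}<\frac12$, so $\theta_t\in[0,\frac12]$, while $\theta^*=1$. Conditions (A1) and (A3) hold, and $R(T)\ge T/8$.

**Without (A3).** Let $w_t=1/t$, $a_t=t^3$ and $s_t=1$. Conditions (A1) and (A2) hold, and again $\theta_t\in[0,\frac12]$. The difference $f_t(\theta_t)-f_t(T)$ is at least $-T/t$ when $t^3<T$, and at least $(T-1)/t$ otherwise. Summing gives $R(T)\ge\frac13T\ln T-O(T)$.

## 5. Conclusion

The regret bound of IO-Adam follows from a midpoint identity and the fact that the second moment dominates the current gradient. No comparison of the two moment histories is needed. The guarantee is conditional: without the three conditions used in its original proof, the printed statement is false. With them, it holds with smaller constants and for all $\beta_1,\beta_2\in[0,1)$.

## A. Proof for Proposition 3.1

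**Theorem A.1.** *Let the costs $f_t$ be convex and differentiable, with $\|g_t\|_\infty\le G_\infty$, and assume (A1)–(A3). Put $\beta=\max(\beta_1,\beta_2)$. For every $T\ge1$,*

$$
R(T)\le d\left[\frac{H\Delta^2}{2\alpha}\sqrt T+\frac{\alpha G_\infty}{1-\beta}\sqrt T+\frac{2\beta_1G_\infty\Delta}{1-\lambda}\right].\tag{3}
$$

*Proof.* By convexity, $R(T)\le\sum_t\langle g_t,\theta_t-\theta^*\rangle$. Fix a coordinate, drop its index, and set

$$x_t=\theta_t-\theta^*,\qquad h_t=\frac{\sqrt t}{\alpha}(1-\beta_1^t)\big(\sqrt{\hat v_t}+\epsilon\big).$$

Then $m_t=h_t(x_t-x_{t+1})$, and $h_t$ is nondecreasing by (A1).

All terms in Eq. 1 are nonnegative. Keeping only those of the current batch and applying Cauchy–Schwarz gives $V_t\ge(1-\beta_2)^2(E_tX_t^\top)^2$ entrywise. Hence

$$
|g_t|\le(1+\beta_2+\dots+\beta_2^{t-1})\sqrt{\hat v_t}\le\frac{1-\beta^t}{1-\beta}\sqrt{\hat v_t}\le\frac{\alpha h_t}{(1-\beta)\sqrt t}.\tag{4}
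$$

(If $h_t=0$, then $g_1=\dots=g_t=m_t=0$, so the formulas below hold with $0/0=0$.) Since $m_t$ is a convex combination of $0,g_1,\dots,g_t$,

$$|m_t|\le G_\infty,\qquad |g_t-m_t|=\beta_{1,t}|g_t-m_{t-1}|\le2G_\infty\beta_{1,t}.\tag{5}$$

The midpoint $\bar x_t=(x_t+x_{t+1})/2$ satisfies $x_t=\bar x_t+m_t/(2h_t)$, so

$$
\boxed{\,g_tx_t=m_t\bar x_t+\frac{g_tm_t}{2h_t}+(g_t-m_t)\bar x_t.\,}\tag{6}
$$

Let $\Phi_t=\frac{h_t}2(\Delta^2-x_t^2)\ge0$. For $t<T$, we have $|\bar x_t|\le\Delta$ and

$$
m_t\bar x_t=\frac{h_t}{2}(x_t^2-x_{t+1}^2)=\frac{h_t}2(\Delta^2-x_{t+1}^2)-\Phi_t\le\Phi_{t+1}-\Phi_t.\tag{7}
$$

Sum Eq. 6 over $t<T$, and add $g_Tx_T\le\frac{h_T}2x_T^2+\frac{g_T^2}{2h_T}$ for the last step. By Eqs. 4, 5 and 7,

$$
\sum_{t=1}^Tg_tx_t\le\frac{h_T\Delta^2}{2}+\sum_{t=1}^T\frac{\alpha G_\infty}{2(1-\beta)\sqrt t}+2G_\infty\Delta\sum_{t<T}\beta_{1,t}.
$$

Finally, $h_T\le H\sqrt T/\alpha$, $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_t\beta_{1,t}\le\beta_1/(1-\lambda)$. Summing over the $d$ coordinates gives Eq. 3. $\square$

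Dividing by $T$ proves Proposition 3.1.

It remains to compare constants. Eq. 28 of Chen et al. contains an unquantified step index. We call it $\tau$ and obtain their inequality for every value of it.

**Corollary A.2.** *In Theorem A.1, let $\beta_1<\beta_2$, $H=2G_\infty$ and $\Delta=\min(D,D_\infty)$. For every integer $\tau\ge1$,*

$$
R(T)\le\frac{dD^2G_\infty\sqrt T}{\alpha(1-\beta_1)}+\frac{\alpha d(1-\beta_2^\tau)(1-\beta_1^2)}{(1-\beta_2)^2(1-\beta_1^\tau)^2}G_\infty\sqrt T+\frac{dD_\infty^2G_\infty}{\alpha(1-\beta_1)(1-\lambda)^2}.\tag{8}
$$

*Proof.* Inserting $\frac{2\Delta}{1-\lambda}\le\alpha+\frac{\Delta^2}{\alpha(1-\lambda)^2}$ into Eq. 3 and using $1\le\frac{\sqrt T}{1-\beta_2}$ gives

$$
R(T)\le\frac{dD^2G_\infty\sqrt T}{\alpha}+\alpha d\,\frac{1+\beta_1}{1-\beta_2}\,G_\infty\sqrt T+\frac{\beta_1dD_\infty^2G_\infty}{\alpha(1-\lambda)^2}.
$$

Each term is at most its counterpart in Eq. 8. For the middle term, this follows from

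$$\frac{1-\beta_2^\tau}{1-\beta_2}\ge\frac{1-\beta_1^\tau}{1-\beta_1}\ge\frac{(1-\beta_1^\tau)^2}{1-\beta_1}.\qquad\square$$

## B. Variants of the Setting

### B.1. Monotonicity before Bias Correction

Suppose that $v_t$ is nondecreasing, in place of (A1). Then $h_{t+1}\ge(1-\beta_2^t)h_t$, so Eq. 7 holds with the extra term $\beta_2^th_t\Delta^2/2$. This adds at most the finite constant $\frac{dH\Delta^2}{2\alpha}\sum_{t\ge1}\beta_2^t\sqrt t$ to Eq. 3, and Proposition 3.1 still holds.

### B.2. Constant Momentum

The pseudocode of IO-Adam, unlike its theorem, keeps $\beta_{1,t}=\beta_1$. Proposition 3.1 also holds in this case, by the momentum decomposition of Alacaoglu et al. (2020).

In one coordinate, put $c=\beta_1/(1-\beta_1)$ and $Q=\sum_{t\le T}m_t^2/h_t$. Then $g_t=m_t+c(m_t-m_{t-1})$. Eq. 7, with the last step treated as before, and summation by parts give respectively

$$
\sum_{t\le T}m_tx_t\le\frac{h_T\Delta^2+Q}{2},\qquad
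\sum_{t\le T}(m_t-m_{t-1})x_t=m_Tx_T+\sum_{t<T}\frac{m_t^2}{h_t}\le G_\infty\Delta+Q.
$$

Since $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$ and $h_t$ is nondecreasing, we have $Q\le\beta_1Q+(1-\beta_1)\sum_{t\le T}g_t^2/h_t$. Eq. 4 then gives $Q\le2\alpha G_\infty\sqrt T/(1-\beta)$. Therefore

$$
R(T)\le d\left[\frac{H\Delta^2}{2\alpha}\sqrt T+\frac{(1+2c)\,\alpha G_\infty}{1-\beta}\sqrt T+c\,G_\infty\Delta\right].
$$
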